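# CRITICAL PACKING POLYTOPES WITH RIGHT-HAND SIDES 1 AND 3 ARE UNIVERSAL

Claude

*Autonomous unpublished manuscript*

A packing system with a zero–one matrix and positive integral right-hand sides is called *critical* if its polytope has a fractional vertex but becomes integral when any one variable is fixed at 0 or 1. Padberg showed that there is only one fractional vertex if all right-hand sides equal 1. We prove that with right-hand sides 1 and 3 *every* nonempty rational polytope occurs, up to affine isomorphism, as a face with fractional vertices only. No integral solution in these examples has more than three ones. If integral solutions have at most two ones, such universality is impossible for any right-hand sides. Right-hand sides 1 and 2 already permit exponentially many fractional vertices.

## 1. Introduction

Let $A$ be a zero–one matrix with $n$ columns, let $b$ be a vector of positive integers, and write $e$ for a vector of ones. The packing problem

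$$\text{(P)}\qquad \max\{cx:\ Ax\le b,\ x\in\{0,1\}^n\}$$

has as its linear relaxation the polytope $P=\{x: Ax\le b,\ 0\le x\le e\}$. If $P$ has a fractional vertex, we can fix variables at 0 or 1 for as long as a fractional vertex remains. The systems at which this process stops will be called *critical*. They are the minimal obstructions to the integrality of $P$.

For $b=e$, Padberg [10] proved that a critical polytope has a fractional vertex with equal coordinates and exactly $n$ neighbours, all integral. This is the basis of his characterization of perfect matrices by forbidden submatrices. He later showed that there is no other fractional vertex [11]. Lehman [8] obtained uniqueness for covering problems, which correspond to $b=Ae-e$. Common treatments of packing and covering constraints were given by Sebő [13] and by Gasparyan, Preissmann and Sebő [7]. In the theorems of Padberg and Lehman, minimality alone produces a rigid structure. We ask how much of it survives for other right-hand sides. We know of no earlier result on this question.

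Our main result, Theorem 3.7, is that critical systems with right-hand sides 1 and 3 are universal. Every nonempty rational polytope is affinely isomorphic to a face of one of them, lying in the open unit cube. The number of columns is linear in the encoding length of a standard-form description of the given polytope, although the number of rows may be exponential. It follows that vertices can have exponentially large denominators, whereas for $b=e$ the denominator is less than $n$.

In these examples an integral solution has at most three ones, and this number cannot be lowered. If integral solutions have at most two ones then, for any $b$, denominators are at most $4n^2$ and no polygon with more than 32 sides occurs as such a face (Theorem 3.9). Padberg's conclusions themselves fail as soon as the right-hand side 2 is admitted (Examples 3.12 and 3.13). We do not decide whether right-hand sides 1 and 2 are universal when integral solutions may have more than two ones.

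Universality theorems are known for other families of polytopes, see Billera and Sarangarajan [2], De Loera and Onn [5], and Průša and Werner [12]. We borrow from this literature the usual reduction of a linear system to additions. The new difficulty is to store an arbitrary polytope in $P$ while all $2n$ faces $x_j=0$ and $x_j=1$ stay integral. For this we combine two objects that appear separately in [10]: the square matrix with zeros on the diagonal and ones elsewhere (Remark 3.15 there), and perfect matrices with large subdeterminants (Example 3.22 there). Section 2 collects definitions and known results, and Section 3 contains the proofs.

## 2. Perfect graphs and critical systems

We write $e_j$ for the $j$th unit vector, $I$ for the identity matrix, $E$ for the $n\times n$ matrix of ones, and $y(S)$ for $\sum_{v\in S}y_v$. A polytope is *integral* if all its vertices are integral. The convex hull of the integral points of $P$ is denoted by $P_I$. As in [10], a zero–one matrix $A$ is *perfect* if $\{x\ge0:Ax\le e\}$ is an integral polytope.

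By a *clique* of a graph we mean any set of pairwise adjacent nodes, not necessarily maximal and possibly empty. For a graph $H$ with node set $W$ put

$$C(H)=\{y\in\mathbf R^W:\ y\ge0,\ y(S)\le1\text{ for every maximal stable set }S\}.$$

**Theorem 2.1** [4, 6, 9]. *If $H$ is perfect, then $C(H)$ is the convex hull of the incidence vectors of the cliques of $H$.*

We also use two elementary facts. Line graphs of bipartite graphs are perfect. A perfect graph remains perfect when we add a node whose neighbours form a clique.

The system $(A,b)$ and its polytope $P$ are *critical* if $P$ is not integral, but $P\cap\{x_j=0\}$ and $P\cap\{x_j=1\}$ are integral for every $j$. The *rank* of the system is the largest number of ones in an integral point of $P$. A *fractional face* is a nonempty face contained in the open cube $(0,1)^n$. The *denominator* of a rational point $x$ is the least positive integer $N$ for which $Nx$ is integral.

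Critical polytopes have the following properties.

(C1) A nonempty face is fractional if and only if none of its vertices is integral. Indeed, a vertex with one coordinate in $\{0,1\}$ is integral.

(C2) We have $n\ge3$, because a zero–one matrix with at most two columns is totally unimodular.

(C3) If the rank is at most $\beta$, then $(E-I)x\le\beta e$ holds on $P$. Indeed, for $x\in P$ the point $x-x_je_j$ lies in the integral face $P\cap\{x_j=0\}$.

The next theorem is quoted for comparison only.

**Theorem 2.2.** *Let $(A,b)$ be critical.*

(i) [10, 11] *If $b=e$, then $P$ has exactly one fractional vertex. It equals $e/\omega$ for an integer $\omega$ with $2\le\omega<n$, and it has exactly $n$ neighbours, all integral.*

(ii) [8] *If $b=Ae-e$, then $P$ has exactly one fractional vertex.*

Finally we need a known property of incidence matrices of bidirected graphs. A *circuit* of a matrix is a nonzero vector of minimal support in its kernel.

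**Theorem 2.3** (see [1, 14]). *Let $K$ be an integral matrix in which the absolute values in each column sum to at most 2. Then the inverse of every nonsingular square submatrix of $K$ has entries in $\{0,\pm\frac12,\pm1\}$. Every circuit of $K$ is a multiple of a vector with entries in $\{0,\pm1,\pm2\}$.*

## 3. Critical systems with larger right-hand sides

All our examples have the form

$$A_0x\le e,\qquad (E-I)x\le\beta e,\qquad x\ge0, \tag{3.1}$$

where $A_0$ is a zero–one matrix and $\beta$ is a positive integer. With $\varepsilon(x)=e^{\mathrm T}x-\beta$, the second group of inequalities reads

$$x_j\ge\varepsilon(x)\qquad\text{for } j=1,\dots,n. \tag{3.2}$$

**Lemma 3.1.** *Suppose that every column of $A_0$ has a one in some row with at least two ones, and that*

$$Q=\{x\ge0:\ A_0x\le e,\ e^{\mathrm T}x\le\beta\}$$

*is integral. Let $P$ be defined by (3.1). Then $P_I=Q$, and every point of $P$ with $\varepsilon(x)>0$ lies in the open cube. If such a point exists, then $P$ is critical.*

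**Proof.** By (3.2) we have $Q=P\cap\{\varepsilon\le0\}$. Let $x\in P$ and $\varepsilon(x)>0$. Then all coordinates of $x$ are positive. Each is less than 1, since it shares a row of $A_0$ with another coordinate. Hence all integral points of $P$ lie in $Q$, and the faces $x_j=0$ and $x_j=1$ of $P$ are faces of $Q$. The assertions follow. ∎

For an arbitrary perfect matrix $A_0$ the polytope $Q$ need not be integral. The following construction achieves integrality by adding $\beta+1$ variables.

**Definition 3.2.** Let $H$ be a perfect graph whose node set $W$ is partitioned into nonempty stable sets $W_1,\dots,W_\beta$. Give each node $v$ a positive integer $d_v$, its *demand*. Introduce variables $p$, $q_1,\dots,q_\beta$, and $y_{v1},\dots,y_{vd_v}$ for each $v\in W$. Put $\bar y_v=\sum_k y_{vk}$. Let $A_0x\le e$ consist of

$$p+\bar y(S)\le1\qquad\text{for every maximal stable set $S$ of $H$}, \tag{3.3}$$

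$$q_i+\bar y(W_i)\le1\qquad\text{for } i=1,\dots,\beta. \tag{3.4}$$

The resulting polytope (3.1) is denoted by $P(H,d)$. It has $n=d(W)+\beta+1$ coordinates.

**Lemma 3.3.** *The matrix $A_0$ of Definition 3.2 is perfect. The polytope $P=P(H,d)$ is critical, and $P_I=P\cap\{e^{\mathrm T}x\le\beta\}$.*

**Proof.** We first show that $Q$ is integral, by expressing any $x\in Q$ as the expectation of a random integral point of $Q$. Let $s_i$ be the slack of $x$ in the $i$th inequality (3.4). Then

$$\varepsilon(x)=p-\sum_{i=1}^{\beta}s_i. \tag{3.5}$$

As $\varepsilon(x)\le0$, there are numbers $\pi_i$ with $0\le\pi_i\le s_i$ and $\sum\pi_i=p$.

Take the unit interval as probability space. Choose disjoint events $Z_i$ of probability $\pi_i$, and let $Z$ be their union. By (3.3) we have $\bar y\in(1-p)C(H)$. By Theorem 2.1 there is therefore a random clique $T$, empty on $Z$, with $\Pr(v\in T)=\bar y_v$ for all $v$.

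Set the coordinate $p$ equal to 1 exactly on $Z$. For each $v\in T$ set exactly one of the coordinates $y_{vk}$ equal to 1, choosing $k$ with probability $y_{vk}/\bar y_v$. All other $y$-coordinates are 0.

A clique meets $W_i$ at most once. Hence the event $T\cap W_i=\emptyset$ has probability $1-\bar y(W_i)=q_i+s_i$. Its part outside $Z_i$ has probability at least $q_i$. Choose an event of probability $q_i$ within that part, and set the coordinate $q_i$ equal to 1 exactly there.

The random point has expectation $x$ and always satisfies (3.3) and (3.4). Outside $Z$ it has at most $\beta$ ones, by (3.4). On $Z_i$ its $y$-coordinates and its coordinate $q_i$ vanish, so it again has at most $\beta$ ones. Thus $Q$ is integral.

For an arbitrary $x\ge0$ with $A_0x\le e$, use the same construction with any event $Z$ of probability $p$, omitting the events $Z_i$. This proves that $A_0$ is perfect.

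Finally, let $\delta>0$ be small, give $p$ and all $y_{vk}$ the value $\delta$, and put $q_i=1-\delta\, d(W_i)$. This is a point of $P$ with $\varepsilon=\delta$. The condition on the columns of $A_0$ clearly holds, so Lemma 3.1 applies. ∎

We now locate fractional faces of $P(H,d)$. Divide the nodes of $H$ into a set $U$ of *bound* nodes and the remaining *free* nodes, and require $d_v=1$ for every free node. For a family $\mathcal T$ of cliques, let $D$ be the set of all weights $\lambda\in\mathbf R^{\mathcal T}$, $\lambda\geq 0$, such that

$$\sum_{T\ni v}\lambda_T=d_v\quad(v\text{ bound}),\qquad\sum_{T\ni v}\lambda_T\ge1\quad(v\text{ free}). \tag{3.6}$$

**Lemma 3.4.** *Suppose that the incidence vectors $\chi^T$, $T\in\mathcal T$, are linearly independent and are the vertices of a face $\Phi$ of $C(H)$. Suppose further that $D\ne\emptyset$ and that $\sum_T\lambda_T$ has a constant value $L$ on $D$. Then there is an affine bijection of $D$ onto a fractional face of $P(H,d)$, under which*

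$$p=\frac1{L+1},\qquad \bar y=p\sum_{T}\lambda_T\chi^T. \tag{3.7}$$

**Proof.** Since $D\neq\emptyset$, every node lies in a member of $\mathcal T$. Hence no inequality $y_v\ge0$ is tight on all of $\Phi$. So $\Phi$ is cut out of $C(H)$ by the equations $y(S)=1$ for some family $\mathcal S$ of maximal stable sets. Moreover, every $T\in\mathcal T$ contains a bound node, for otherwise $\lambda_T$ could be increased within $D$.

Let $F$ be the face of $P(H,d)$ on which the following inequalities are tight: (3.3) for $S\in\mathcal S$, all of (3.4), and (3.2) for the variables $y_{vk}$ with $v\in U$.

Let $x\in F$. By (3.5) we have $\varepsilon(x)=p$. Therefore $y_{vk}=p$ for bound nodes and $y_{v1}\ge p$ for free nodes. Also $\bar y\in(1-p)\Phi$, so that

$$\bar y=\sum_T\mu_T\chi^T\qquad\text{with }\mu\ge0\text{ and }\sum_T\mu_T=1-p.$$

If $p=0$, then $\bar y$ vanishes on $U$ and hence $\mu=0$, a contradiction. Thus $p>0$, and $\lambda=\mu/p$ lies in $D$. Now $1-p=Lp$, which gives (3.7).

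Conversely, let $\lambda\in D$ and define $p$ and $\bar y$ by (3.7). Put $y_{vk}=\bar y_v/d_v$ and $q_i=1-\bar y(W_i)$; these are the only values possible on $F$. Since $\bar y\in(1-p)\Phi$, the inequalities (3.3) hold, with equality for $S\in\mathcal S$. As $W_i$ is stable, they imply $q_i\ge p$. By (3.5), $\varepsilon=p$. By (3.6), $y_{vk}\ge p$, with equality at bound nodes. So the point lies in $F$.

This affine map of $D$ onto $F$ is injective because the vectors $\chi^T$ are independent. Since $\varepsilon>0$ on $F$, the face is fractional by Lemma 3.1. ∎

It remains to realize an arbitrary polytope in the form (3.6). An *addition system* in variables $t_1,\dots,t_k$ is a finite list of equations of two kinds. An *addition* is an equation $t_a+t_b=t_c$, where the indices need not be distinct. A *normalization* is an equation $t_a=1$. By a solution we always mean a solution in $[0,1]^k$.

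**Lemma 3.5.** *Let a solvable addition system have $k\geq 1$ variables, $s$ additions and $s'$ normalizations. Then there is a polytope $P(H,d)$ with $\beta=3$ and*

$$n=7k+42s+9s'+4$$

*which has a fractional face affinely isomorphic to the solution set. On this face $p$ is constant, and for each $j$ some coordinate equals $p(1+t_j)$.*

**Proof.** We build $H$ from triangles. Suppose $t_j$ occurs $m=m_j$ times in the system, counted with multiplicity. Form a chain of triangles

$$X_{j0},\,Y_{j0},\,X_{j1},\,Y_{j1},\,\dots,\,X_{jm},\,Y_{jm}.$$

Consecutive triangles share exactly one node, called a *link*, and nonconsecutive triangles are disjoint. Chains of different variables are disjoint. For $1\le i\le m$, the node of $X_{ji}$ that is not a link is the *terminal* of the $i$th occurrence of $t_j$. All links are bound, with demand 3. The terminal of a normalization is bound, with demand 2.

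For an addition $t_a+t_b=t_c$, let $u,v,w$ be its three terminals, in this order. Join them to form a triangle, called the *core* of the addition. Add a node $u'$ adjacent to $u$ and $w$, and a node $v'$ adjacent to $v$ and $w$. At each of $u'$ and $v'$ attach a *pendant* triangle with two new nodes. The nodes $u,v,u',v'$ are bound with demand 3, and $w$ is bound with demand 5.

All other nodes are free. Let $\mathcal T$ consist of the chain triangles, the triangles $uwu'$ and $vwv'$, and the pendant triangles. The cores do not belong to $\mathcal T$. We now verify the hypotheses of Definition 3.2 and Lemma 3.4.

(i) *$H$ is perfect and has chromatic number 3.* The triangles $X_{ji}$ are pairwise disjoint. So are the triangles $Y_{ji}$ together with the cores. A triangle of the first group meets one of the second in at most one node. Their union is therefore the line graph of a simple bipartite graph of maximum degree 3, and it contains no further triangles. Each remaining node of $H$ can be added with a neighbourhood that is a clique of size at most 2. Hence $H$ is perfect, its largest cliques have size 3, and its only triangles are the cores and the members of $\mathcal T$. We take the classes of a 3-colouring as $W_1,W_2,W_3$.

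(ii) *The incidence vectors of all triangles of $H$ are linearly independent.* Consider a linear relation among them. Each pendant triangle and each $Y_{ji}$ has a node lying in no other triangle, so its coefficient is zero. The nodes $u'$ and $v'$ then show that the coefficients of $uwu'$ and $vwv'$ vanish. The links do the same for the triangles $X_{ji}$. Only the cores remain, and they are pairwise disjoint.

By Theorem 2.1 the face $e^{\mathrm T}y=3$ of $C(H)$ is thus a simplex whose vertices are the triangles of $H$. In particular, $\mathcal T$ is the vertex set of a face of $C(H)$.

(iii) *$D$ is affinely isomorphic to the solution set.* Denote the weight of $X_{j0}$ by $1+t_j$. The equations at the links say that every $X_{ji}$ has weight $1+t_j$ and every $Y_{ji}$ has weight $2-t_j$. The equation at the terminal of a normalization reads $1+t_a=2$.

For an addition, the equations at $u$ and $v$ give the triangles $uwu'$ and $vwv'$ the weights $2-t_a$ and $2-t_b$. The equations at $u'$ and $v'$ give the pendant triangles the weights $1+t_a$ and $1+t_b$. The equation at $w$ then reads

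$$(1+t_c)+(2-t_a)+(2-t_b)=5,$$

that is, $t_a+t_b=t_c$.

Each free node lies in exactly one triangle, and both $X_{j0}$ and $Y_{j0}$ contain a free node. So the inequalities in (3.6) amount to $0\le t_j\le1$ for all $j$. They imply that all weights are at least 1.

(iv) *The total weight is constant.* By (iii), the chain of $t_j$ has weight $3(m_j+1)$, and the four members of $\mathcal T$ created for an addition have weight 6 in total.

Lemma 3.4 now supplies the face. A free node of $X_{j0}$ gives the coordinate $p(1+t_j)$.

It remains to count the columns. A chain has $2m_j+1$ links and $m_j+4$ free nodes, with total demand $7m_j+7$. Terminals included, an addition contributes a further demand of 21 and a normalization contributes 2. Since $\sum m_j=3s+s'$ and $n=d(W)+4$, the formula follows. ∎

For an integral system $Mu=g$, define its *size* $\ell$ as the sum of $1+\lceil\log_2(1+|a|)\rceil$ over all entries $a$ of $M$ and $g$. The next lemma is standard (compare [5, 12]). We include the proof for the sake of the linear bound.

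**Lemma 3.6.** *Let $R=\{u\ge0:Mu=g\}$ be nonempty and bounded, where $Mu=g$ is integral of size $\ell$. There is an addition system with $O(\ell)$ variables and equations whose solution set is mapped bijectively onto $2^{-2\ell}R$ by a coordinate projection.*

**Proof.** Every subdeterminant of $(M,g)$ has absolute value at most $\prod(1+|a|)\le2^\ell$. By Cramer's rule, all coordinates are at most $2^\ell$ on $R$.

Introduce a variable $u_0$, and rewrite each equation of $Mu=gu_0$ with nonnegative coefficients on both sides. Introduce a variable $z$ with $z+z=z$, so that $z=0$. By repeated doubling create variables equal to $2u_j,4u_j,\dots$, as far as the binary expansions of the coefficients of $u_j$ require. Compute each side of each equation from $z$, using one addition for each nonzero binary digit. Two sides $f$ and $f'$ are equated by the addition $f+z=f'$. This takes $O(\ell)$ variables and additions.

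Every auxiliary variable is a nonnegative linear form in $(u_0,u)$. For $u_0=1$ and $u\in R$, all variables are at most $2^{2\ell}$. Now force $u_0=2^{-2\ell}$ by $2\ell$ further doublings and one normalization. The solutions in the unit cube then correspond exactly to the points $u\in2^{-2\ell}R$. ∎

Every rational polytope is affinely isomorphic to one of the form used in Lemma 3.6, by a translation and the introduction of slack variables. We can therefore state the main result as follows.

**Theorem 3.7.** *Let $R=\{u\ge0:Mu=g\}$ be nonempty and bounded, where $Mu=g$ is integral of size $\ell$. Then there is a perfect zero–one matrix $A_0$ with $n=O(\ell)$ columns such that*

$$P=\{x\ge0:\ A_0x\le e,\ (E-I)x\le3e\}$$

*has the following properties:*

(i) *$P$ is critical and has rank 3.*

(ii) *$P_I=P\cap\{e^{\mathrm T}x\le3\}$.*

(iii) *$P$ has a fractional face which a coordinate projection maps bijectively onto a translate of a positive multiple of $R$.*

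**Proof.** Apply Lemma 3.5 to the addition system of Lemma 3.6. On the resulting face, the coordinates belonging to the variables $u_j$ range over $p(e+2^{-2\ell}R)$ and determine the point. This proves (iii). Lemma 3.3 gives the perfection of $A_0$, the criticality of $P$, and (ii). The rank is at most 3 by (ii), and any triangle of $H$ yields an integral point with three ones. ∎

**Corollary 3.8.** *For every $h\ge1$ there is a critical system of rank 3, with right-hand sides 1 and 3 and with $49h+20$ columns, which has a vertex of denominator at least $2^h$.*

**Proof.** Apply Lemma 3.5 to the equations $t_i+t_i=t_{i+1}$ for $1\le i\le h$, together with $t_{h+1}=1$. The face is a single vertex. Two of its coordinates are $p$ and $p(1+2^{-h})$. Their difference is positive and smaller than $2^{-h}$. ∎

We next show that rank 3 is necessary for both results. The following theorem holds for arbitrary $A$ and $b$, not only for systems of the form (3.1).

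**Theorem 3.9.** *Let $(A,b)$ be a critical system of rank at most 2. Then every vertex of $P$ has denominator at most $4n^2$, and every two-dimensional fractional face of $P$ has at most 32 edges.*

**Proof.** Suppose first that every two columns occur together in a row with right-hand side 1. Then the rank is 1, and (C3) gives $(E-I)x\le e$ on $P$. Together with $x\ge0$, these inequalities imply every possible constraint except $e^{\mathrm T}x\le1$. That constraint is absent, since $P$ is not integral. Hence $e/(n-1)$ is the only fractional vertex, and both assertions hold.

So let $i$ and $j$ be two columns that share no row with right-hand side 1. Put $\varepsilon(x)=e^{\mathrm T}x-2$. By (C3), $x\ge\varepsilon(x)e$ on $P$. For $x\geq 0$ these inequalities imply every row that has a zero entry and right-hand side at least 2. By (C2) their sum implies $e^{\mathrm T}x\le3$. Thus $P$ is described by $x\ge0$, by $x\ge\varepsilon(x)e$, by the constraints with right-hand side 1, and possibly by $\varepsilon(x)\le0$.

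For $k\in\{i,j\}$ let $N_k$ be the matrix with columns $z+(2-e^{\mathrm T}z)e_k$, where $z$ runs through the integral points of $P$ with $z_k=0$. Its entries are nonnegative integers and its column sums equal 2. For $x\ge0$ we claim that

$$x-x_ke_k\in P\iff x-\varepsilon(x)e_k\in\operatorname{cone}N_k.$$

If the left side holds, then $x-x_ke_k$ is a convex combination of such points $z$, and the same coefficients prove the right side. If the right side holds, the coefficients sum to 1, because the coordinates of $x-\varepsilon(x)e_k$ sum to 2. Setting the $k$th coordinate to zero then gives the left side.

Every constraint with right-hand side 1 omits $x_i$ or $x_j$. We may therefore replace all these constraints by the two cone conditions. Define

$$\Gamma=\{(w,\sigma):\ w\ge0,\ w\ge\sigma e,\ w-\sigma e_k\in\operatorname{cone}N_k\text{ for }k=i,j\},$$

adding the condition $\sigma\le0$ if $\varepsilon\le0$ belongs to the description of $P$. On $\Gamma$ we have $e^{\mathrm T}w-\sigma\ge0$, and equality forces $w=\sigma e_i=\sigma e_j$, hence $(w,\sigma)=0$. It follows that $\Gamma$ is the cone generated by the points $(x,\varepsilon(x))$ with $x\in P$. The ray through $(w,\sigma)$ corresponds to

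$$x=\frac{2w}{e^{\mathrm T}w-\sigma}. \tag{3.8}$$

For $\sigma\in\{1,0,-1\}$ let $\Gamma_\sigma=\{w:(w,\sigma)\in\Gamma\}$, and put $\sigma^+=\max(\sigma,0)$. If nonempty, $\Gamma_\sigma$ is the image under $w=r+\sigma^+e$ of the polyhedron

$$N_i\lambda-r=\sigma^+e-\sigma e_i,\qquad N_j\mu-r=\sigma^+e-\sigma e_j,\qquad\lambda,\mu,r\ge0. \tag{3.9}$$

Theorem 2.3 applies to the matrix of (3.9). We draw two conclusions.

(a) Every vertex of $\Gamma_\sigma$ is the image of a basic solution of (3.9). The absolute values of the right-hand sides sum to at most $2n-2$. Hence the coordinates of the vertex are multiples of $\frac12$ and are at most $2n-1$.

(b) Every edge of $\Gamma_\sigma$, bounded or not, is parallel to a vector with entries in $\{0,\pm1,\pm2\}$. Indeed, its preimage is a face of (3.9). The direction space of that face is spanned by its edges, and these are parallel to circuits.

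Let $x$ be a vertex of $P$. If $\varepsilon(x)\ne0$, then $x/|\varepsilon(x)|$ is a vertex of $\Gamma_1$ or $\Gamma_{-1}$. By (a) and (3.8), the denominator of $x$ is at most $2n(2n-1)+2\le4n^2$. If $\varepsilon(x)=0$, then $x$ spans an extreme ray of $\Gamma_0$. By (b) it is proportional to a vector in $\{0,1,2\}^n$, so its denominator is at most $2n$.

Now let $F$ be a two-dimensional face. Suppose that $\varepsilon$ vanishes on $F$. A vector in the linear span of $F$ is determined by three suitable coordinates. By the preceding paragraph, $F$ has at most $3^3-1=26$ vertices.

Otherwise, the nonempty parts of $F$ with $\varepsilon>0$ and $\varepsilon<0$ correspond to two-dimensional faces of $\Gamma_1$ and $\Gamma_{-1}$. In such a face a direction is determined by two suitable coordinates. The nonzero vectors of $\{0,\pm1,\pm2\}^2$ span eight lines, so by (b) each part meets at most 16 edges of $F$. An edge meeting neither part lies in the hyperplane $\varepsilon=0$. There is at most one such edge, and if it exists then one of the two parts is empty. In all cases $F$ has at most 32 edges. ∎

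**Remark 3.10.** The growth in Corollary 3.8 is of the right order for critical systems of rank 3 with right-hand sides 1 and 3. For such a system the derivation of (3.8) and (3.9) remains valid with 3 in place of 2. The matrix of (3.9) has $2n$ rows and absolute column sums at most 3, so its subdeterminants have absolute value at most $9^n$. By Cramer's rule, every vertex of $P$ has denominator $2^{O(n)}$.

**Remark 3.11.** The matrix $A_0$ in Theorem 3.7 may have exponentially many rows. If $\beta$ is allowed to grow, a fractional face affinely isomorphic to $R$ can be obtained with $n=O(\ell)$ columns and at most $3n$ rows.

To see this, keep $U$, $\mathcal T$ and the demands on $U$ from Lemma 3.5. Let $H'$ consist of a clique on $U$ and, for each $T\in\mathcal T$, a free node $v_T$ adjacent exactly to $T\cap U$. This graph is perfect. Its maximal stable sets are among the set $S_0$ of all free nodes and the sets $S_u=\{u\}\cup\{v_T:u\notin T\}$, $u\in U$.

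The cliques that meet all of these sets are exactly the sets $(T\cap U)\cup\{v_T\}$. Their incidence vectors are thus the vertices of a face of $C(H')$, and they are linearly independent. They define the same set $D$ as before, since all weights in Lemma 3.5 are at least 1. Partition the nodes into $S_0$ and singletons, so that $\beta=|U|+1$. Then Lemmas 3.3 and 3.4 apply, and (3.1) has at most $2\beta+n\le3n$ rows.

**Example 3.12.** Consider the system in six variables

$$x_1+x_2\le1,\qquad x_3+x_4\le1,\qquad x_5+x_6\le1,\qquad(E-I)x\le2e,\qquad x\ge0.$$

The rows defining $Q$ form a laminar family, so $Q$ is integral. The point $\frac25e$ is feasible and has $\varepsilon>0$. By Lemma 3.1 the system is critical.

At a fractional vertex at most one of the first three inequalities is tight. Otherwise two coordinates would sum to $\varepsilon>0$, contrary to (3.2). Hence at least five coordinates equal $\varepsilon$. This leaves exactly seven fractional vertices: $\frac25e$ and the six permutations of $(\frac23,\frac13,\frac13,\frac13,\frac13,\frac13)$.

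The vertex $\frac25e$ lies on exactly six edges, and these lead to the other six fractional vertices. So it has no integral neighbour. Thus uniqueness, equality of the coordinates and integrality of the neighbours in Theorem 2.2(i) all fail for right-hand sides 1 and 2.

**Example 3.13.** Let $\beta=2$, and let $H$ consist of $k$ disjoint paths with two edges each. Let the middle nodes be bound with demand 3, let the end nodes be free, and let $\mathcal T$ be the set of edges. The edges have linearly independent incidence vectors, and these are the vertices of the face $e^{\mathrm T}y=2$ of $C(H)$. The set $D$ is a product of $k$ segments $\{\lambda+\lambda'=3,\ \lambda,\lambda'\ge1\}$. By Lemma 3.4 we obtain a critical system with right-hand sides 1 and 2 and with $5k+3$ columns that has a $k$-dimensional cube as a fractional face. It has at least $2^k$ fractional vertices.

**Remark 3.14.** For $b=e$ there are, up to a permutation of the coordinates, at most three critical polytopes in each dimension. By [10] and the strong perfect graph theorem [3], they come from $E-I$, from a chordless odd cycle, and from the complement of such a cycle.

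With right-hand sides 1 and 2, Lemma 3.3 with unit demands gives a critical polytope for every bipartite graph $H$ on $n-3\geq 2$ nodes. The polytope determines $H$, since two nodes are adjacent exactly when the sum of their unit vectors is feasible. Hence there are at least $2^{\lfloor(n-3)^2/4\rfloor}/n!$ critical polytopes in dimension $n$ that are inequivalent under permutation of the coordinates. Any extension of Padberg's list of forbidden submatrices to these right-hand sides has to account for all of them.

## References

[1] G. Appa and B. Kotnyek, "A bidirected generalization of network matrices", *Networks* 47 (2006) 185–198.

[2] L.J. Billera and A. Sarangarajan, "All 0–1 polytopes are traveling salesman polytopes", *Combinatorica* 16 (1996) 175–188.

[3] M. Chudnovsky, N. Robertson, P. Seymour and R. Thomas, "The strong perfect graph theorem", *Annals of Mathematics* 164 (2006) 51–229.

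[4] V. Chvátal, "On certain polytopes associated with graphs", *Journal of Combinatorial Theory* (B) 18 (1975) 138–154.

[5] J.A. De Loera and S. Onn, "All linear and integer programs are slim 3-way transportation programs", *SIAM Journal on Optimization* 17 (2006) 806–821.

[6] D.R. Fulkerson, "Anti-blocking polyhedra", *Journal of Combinatorial Theory* (B) 12 (1972) 50–71.

[7] G. Gasparyan, M. Preissmann and A. Sebő, "Imperfect and nonideal clutters: a common approach", *Combinatorica* 23 (2003) 283–302.

[8] A. Lehman, "The width–length inequality and degenerate projective planes", in: *Polyhedral combinatorics*, Eds. W. Cook and P.D. Seymour (American Mathematical Society, Providence, 1990) 101–105.

[9] L. Lovász, "Normal hypergraphs and the perfect graph conjecture", *Discrete Mathematics* 2 (1972) 253–267.

[10] M.W. Padberg, "Perfect zero–one matrices", *Mathematical Programming* 6 (1974) 180–196.

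[11] M.W. Padberg, "Almost integral polyhedra related to certain combinatorial optimization problems", *Linear Algebra and its Applications* 15 (1976) 69–88.

[12] D. Průša and T. Werner, "Solving LP relaxations of some NP-hard problems is as hard as solving any linear program", *SIAM Journal on Optimization* 29 (2019) 1745–1771.

[13] A. Sebő, "Characterizing noninteger polyhedra with 0–1 constraints", in: *Integer programming and combinatorial optimization*, Lecture Notes in Computer Science 1412 (Springer, Berlin, 1998) 37–52.

[14] T. Zaslavsky, "Signed graphs", *Discrete Applied Mathematics* 4 (1982) 47–74.
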